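# Limits of variational inference for the discount of Pitman–Yor hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** A main reason for preferring a Pitman–Yor prior to a Dirichlet process is its discount parameter σ, which lets the data choose a power law for the cluster sizes. We ask how much of this freedom survives mean-field variational inference on the stick-breaking representation, with or without an attractive Potts interaction. Only the assignments are truncated, and the sum of the concentration and discount parameters is treated as a hyperparameter. We prove that any fixed point which cannot be improved by exchanging two labels or deleting a cluster has an estimated discount below 1/2, provided the clusters other than the largest have total weight at least 250. This holds for all data and all graphs. For hard assignments labelled by decreasing size, the ceiling falls to 0.3942… as the number of clusters grows, and this constant is sharp. Finally, when the labels are drawn from the model on graphs of bounded degree and the true partition is supplied, the optimal variational estimate converges to an explicit limit, which is strictly smaller than the true discount.

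**Keywords** Hidden Markov random fields · Pitman–Yor process · Variational approximation · Stick-breaking · Inconsistency

## 1 Introduction

Clustering spatial data requires a model for the dependence between neighboring sites and a way to let the number of clusters adapt to the sample. Lü, Arbel and Forbes [10] obtain both by using Pitman–Yor (PY) stick-breaking weights as the external field of a Potts Markov random field (MRF). Their variational algorithm also estimates the concentration α and the discount σ of the PY process. On natural images, they report discounts that are mostly below 0.5 and negatively correlated with α.

One could hope to improve these estimates with more data, a higher truncation level, a better optimizer or more informative features. We show that the approximation itself sets a limit. For the free energy specified in Section 3, we obtain three results.

- At a maximizer, and more generally at a fixed point that resists two standard moves, the estimated discount is below 1/2, unless the weight outside the largest cluster is less than 250 (Proposition 1).
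- With hard assignments labelled by decreasing size, it is at most 0.3942…, up to a term that vanishes as the number of clusters grows (Proposition 2).
- On graphs of bounded degree, with a correct model and a perfect segmentation, the maximizer is inconsistent for every true discount in (0,1). We compute its limit, which also shows that 0.3942… is sharp (Proposition 3).

The first two results treat α+σ as a hyperparameter, fixed or optimized. The third also covers a fixed gamma prior on α+σ. All three include ordinary PY mixtures, where there is no interaction.

Earlier work is discussed in Section 2 and the approximation is described in Section 3. Section 4 gives the two ceilings and Section 5 the large-sample limit. A conclusion follows, and the proofs are in the Appendix.

## 2 Related work

Variational inference with stick-breaking goes back to [1], and was used with spatial PY models in [2, 10, 13]. Its objective depends on the order of the labels. This was pointed out for the Dirichlet process in [8], where sorting the clusters by size is proposed. The effect of the order on the estimated concentration is discussed in [5] for Markov chain samplers. Deletion moves, and truncation of the assignments alone, are used in [6]. We borrow sorting and deletion as proof devices. For integer weights, our formula (4) is the law of the allocation variables found in [9], following [11].

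That mean-field estimates can be biased or inconsistent is known from time series models [14, 15]. On the positive side, for independent samples with power-law frequencies satisfying a regularity condition, the exact marginal likelihood and posterior recover any discount in (0,1) [3]. We know of no earlier bound on the range of the variational discount estimate, and of no earlier determination of its limit.

## 3 Variational approximation for PY-MRF mixture models

### 3.1 Model and free energy

Let $i\sim j$ denote the edges of a graph on $\{1,\dots,n\}$. Let $\beta\ge0$, $0\le\sigma<1$ and $\alpha>-\sigma$. Throughout, we write
$$a=\alpha+\sigma,\qquad s=1-\sigma,\qquad b_k=\alpha+k\sigma=a+(k-1)\sigma .$$
The model of [10] has independent atoms $\theta_k^*\sim G_0$, independent sticks $\tau_k\sim\mathcal B(s,b_k)$ and weights $\pi_k=\tau_k\prod_{l<k}(1-\tau_l)$. Labels and observations follow
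$$p(\mathbf z\mid\boldsymbol\tau;\beta)\propto\Big(\prod_j\pi_{z_j}\Big)\exp\Big(\beta\sum_{i\sim j}\delta_{(z_i=z_j)}\Big),\qquad y_j\mid \mathbf z,\boldsymbol\theta^*\overset{\rm ind}\sim p(\cdot\mid\theta^*_{z_j}). \tag{1}$$

The approximation has independent factors for each $z_j$, for each $\theta_k^*$ and $\tau_k$ with $k\le K$, and for $(a,\sigma)$. The probabilities $q_{jk}=q_{z_j}(k)$ vanish for $k>K$. Put $c_{jk}=\mathbb E_q\log p(y_j\mid\theta_k^*)$. We only assume that these numbers are finite, as they are for the Gaussian components of [10]. The free energy is
$$\begin{aligned}\mathcal F={}&\sum_{j,k}q_{jk}\big(c_{jk}+\mathbb E_q\log\pi_k-\log q_{jk}\big)+\beta\sum_{i\sim j}\sum_kq_{ik}q_{jk}\\&-\sum_{k\le K}\mathrm{KL}(q_{\theta_k^*}\|G_0)-\sum_{k\le K}\mathbb E_{q_{a,\sigma}}\mathrm{KL}\big(q_{\tau_k}\|\mathcal B(s,b_k)\big)-\mathrm{pen}.\end{aligned}\tag{2}$$
We distinguish three schemes.

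- **S1.** Both $a$ and σ are hyperparameters, and pen $=0$.
- **S2.** Only $a$ is a hyperparameter. The discount has a uniform prior, and pen is the divergence of $q_\sigma$ from it.
- **S3.** In addition, $a$ has an independent fixed gamma prior, and pen is the divergence of $q_{a,\sigma}$ from the joint prior.

The estimates $\hat a,\hat\sigma,\hat\alpha$ are the point values or the variational means. The prior of [10] is that of S3, with an M-step for the gamma parameters. Optimizing these fully gives the same supremum as S2. Indeed, the free energy of S3 is at most an average over $a$ of free energies of S2, and gamma laws can concentrate at any point.

Two conventions should be noted. First, (2) omits the Potts normalizing constant, as do the E-steps of [10] (see Eq. (51) there). For $\beta=0$ it is the usual evidence lower bound. Second, we do not impose $\tau_K=1$ as in [1, 10]. That convention at level $K+1$ coincides with ours at level $K$ when its last label is left unused.

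### 3.2 Eliminating the stick-breaking variables

Let $n_k=\sum_jq_{jk}$ be the weight of cluster $k$, let $N_k=\sum_{l>k}n_l$, and put $A(a,\sigma)=\sum_{k\le K}\log B(s,b_k)$. This function is convex because the beta function $B$ is log-convex. The τ-update is $q_{\tau_k}=\mathcal B(\hat s+n_k,\hat b_k+N_k)$. After it, the terms of (2) that involve $\boldsymbol\tau$, $a$ or σ add up to
$$L(\mathbf n;\hat a,\hat\sigma)-\big\{\mathbb E_qA(a,\sigma)-A(\hat a,\hat\sigma)\big\}-\mathrm{pen},\tag{3}$$
where $L=\sum_k\log B(s+n_k,b_k+N_k)-A$. Moreover, $\mathbb E_q\log\pi_k=\partial L/\partial n_k$. Since $s+b_k=1+b_{k-1}$, the gamma functions telescope:
$$L=\sum_k\log\frac{\Gamma(s+n_k)}{\Gamma(s)}-\sum_k\log\Big(1+\frac{N_k}{b_k}\Big)-\log\frac{\Gamma(a+s+n)}{\Gamma(a+s)}.\tag{4}$$
Let ψ be the digamma function, and define
$$h(t)=h_\sigma(t)=\sigma\{\psi(s+t)-\psi(s)\},\qquad u_k=\frac{N_k}{b_k+N_k}.$$
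Differentiating (4) at fixed $a$ gives
$$\sigma\,\partial_\sigma L=\sum_k\frac{(k-1)\sigma}{b_k}\,u_k-\sum_kh(n_k)+\sigma\{\psi(a+s+n)-\psi(a+s)\}.\tag{5}$$

## 4 Upper limits on the estimated discount

We use two moves. In each, the factors $q_{\theta_k^*}$ follow their labels, and the τ-update is applied afterwards.

- A *swap* exchanges two consecutive labels.
- A *deletion* takes a label $k$ with $n_k\le1/2$, conditions every $q_{z_j}$ on $z_j\ne k$, and moves the emptied label to the last position.

A solution is *stable* if it is a fixed point of the coordinate updates for $\mathbf z$, $\boldsymbol\tau$ and σ, and if no swap or deletion increases $\mathcal F$. Every maximizer of $\mathcal F$ is stable. The following result is proved in Appendix A.2.

**Proposition 1 (Ceiling for soft assignments)** *Consider scheme S1 or S2, with any data, graph, $\beta\ge0$, $a>0$ and truncation level $K$. Every stable solution with $n-\max_kn_k\ge250$ satisfies*
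$$\hat\sigma<1/2 .$$

*Remark 1* A cluster of weight at least one adds at most 1 to the first sum in (5), and at least $h(1)=\sigma/(1-\sigma)$ to the second. This suggests the value 1/2. The difficulty is that soft assignments can create arbitrarily many clusters of small weight, for which the first sum may dominate. The proof shows that in this event some deletion is profitable.

*Remark 2* For an image of 1000 superpixels, the weight condition says that no cluster takes more than three quarters of them. Under this condition, a fixed point with $\hat\sigma\ge1/2$ can always be improved by one swap or one deletion. The discounts reported in [10] are in line with the proposition. It does not apply literally to those runs, which set $\tau_K=1$ and do not use these moves.

For hard assignments the best constant can be identified. Let $\sigma^\star=0.3942\ldots$ be the unique root in $(0,1)$ of
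$$(1-\sigma)^2+\sigma\log\sigma=0 .$$
The next result is proved in Appendix A.3.

**Proposition 2 (Ceiling for hard assignments)** *Suppose that every $q_{z_j}$ is a point mass, that $n_1\ge\dots\ge n_K$, and that there are $K_n\ge2$ nonempty clusters. In scheme S1 or S2, every fixed point of the updates for $\boldsymbol\tau$ and σ satisfies*
$$\hat\sigma\le\sigma^\star+\frac{2+\log K_n}{2(K_n-1)} .$$

## 5 Estimated discount under a correctly specified model

We now give the algorithm the true partition, leaving it only the choice of labels for the clusters. For $\sigma_0\in(0,1)$, define
$$P_i=\prod_{l=1}^{i-1}\Big(1-\frac{\sigma_0}l\Big),\qquad R(x)=\sum_{i\ge1}(P_i-x)_+,$$
$$S(\sigma)=\int_0^1\frac{R(x)}{\sigma x+R(x)}\,\mathrm dx-\sum_{i\ge1}\frac{\sigma P_i}{i-\sigma}.$$
The function $S$ is continuous and decreases strictly from 1 to $-\infty$ on $(0,1)$. We denote its zero by $\sigma_\infty$. The following result is proved in Appendix A.4.

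**Proposition 3 (Limit of the variational estimate)** *Let $\mathbf z$ be drawn from (1) with fixed $\sigma_0\in(0,1)$, $\alpha_0>-\sigma_0$ and $\beta\ge0$, on graphs with $n$ sites and maximal degree at most $D$. Let $K_n$ be its number of clusters, and let $K_n\le K\le n$. Restrict the assignments to be hard and to induce the same partition as $\mathbf z$. In any of the schemes S1–S3, if $\mathcal F$ is maximized up to an error $o_P(K_n)$, then*
$$\hat\sigma\to\sigma_\infty\quad\text{in probability.}$$
*The limit satisfies $0<\sigma_\infty<\min(\sigma_0,\sigma^\star)$, and $\sigma_\infty\to\sigma^\star$ as $\sigma_0\to1$. For the exact maximizer in scheme S1,*
$$\frac{\log\hat\alpha}{\log n}\to\frac{\sigma_0-\sigma_\infty}{1-\sigma_\infty}>0\quad\text{in probability.}$$

Thus $\sigma^\star$ cannot be lowered in Proposition 2. As an example, $\sigma_0=1/2$ gives $\sigma_\infty\approx0.29$.

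*Remark 3* The restriction on the assignments is automatic for noiseless data $y_j=\theta^*_{z_j}$ with $G_0$ diffuse. Under the posterior, $\mathbf z$ is then a function of $\boldsymbol\theta^*$. An absolutely continuous approximation that makes the two independent must therefore make $\mathbf z$ constant.

*Remark 4* The bias comes from keeping a single labelling of the partition. The logarithm of the PY partition probability [12] equals
$$L+\sum_{k\le K_n}\log\frac{b_{k-1}+N_{k-1}}{n_k-\sigma}.\tag{6}$$
For fixed $\alpha\ge0$, this is concave in σ. By Lemma 4 below, its derivative divided by $K_n$ tends to $1/\sigma-\sum_iP_{i+1}/(i-\sigma)$, which is strictly decreasing and vanishes at $\sigma_0$. In the setting of Proposition 3, maximizing (6) over σ is therefore consistent for every β.

## 6 Conclusion and perspectives

Under the conditions above, a well optimized stick-breaking approximation uses less than half of the range of the discount. A small estimate is then weak evidence of a light tail. When the partition is known, adding the label term in (6) removes the bias. It would be useful to find a counterpart of this correction for soft assignments. The best asymptotic constant in Proposition 1 also remains open, as does its extension to scheme S3 and to the convention $\tau_K=1$.

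## A Appendix

We use the following standard facts. The functions $\psi'$ and $-\psi''$ are positive and decreasing, and for $x>0$,
$$\log x-\tfrac1x\le\psi(x)\le\log x\le\psi(x+\tfrac12),\qquad \psi'(x)\ge\tfrac1x+\tfrac1{2x^2}.$$
In particular, $h_\sigma(t)$ is increasing in σ, and increasing and concave in $t$.

### A.1 A stationarity inequality

**Lemma 1** *In scheme S1 or S2, a fixed point of the updates for $\boldsymbol\tau$ and σ satisfies, with $\sigma=\hat\sigma$,*
$$\sum_{k\ge2}\{h(n_k)-u_k\}\le1+h(n)-h(n_1).$$

*Proof.* The last term of (5) is at most $h(n)$, and the first sum is at most $\sum_{k\ge2}u_k$. It thus suffices to show that $\hat\sigma\,\partial_\sigma L\ge-1$.

For fixed $a$ and $q_{\boldsymbol\tau}$, the expected log prior of the sticks is $\sigma T-A(\sigma)$ plus a constant, where
$$T=\sum_k\mathbb E_q[(k-1)\log(1-\tau_k)-\log\tau_k].$$
The τ-update gives $T=A'(\hat\sigma)+\partial_\sigma L$. In S1, either $\hat\sigma=0$ or $T=A'(\hat\sigma)$, and the claim follows.

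In S2, $q_\sigma\propto e^{\sigma T-A(\sigma)}$ is bounded and vanishes at 1. Integration by parts gives $\int_0^1\sigma q_\sigma'=-1$, that is,
$$\hat\sigma\,\partial_\sigma L=\mathbb E_q[\sigma A'(\sigma)]-\hat\sigma A'(\hat\sigma)-1 .$$
By Jensen's inequality, it remains to show that $\sigma A'(\sigma)$ is convex. Telescoping gives
$$A=K\log\Gamma(s)-\log\Gamma(a+s)+\log\Gamma(1+b_K)-\sum_k\log b_k,$$
so that
$$\sigma A'=-(K-1)\sigma\psi(s)+\sigma\{\psi(a+s)-\psi(s)\}+(K-1)\sigma\psi(1+b_K)+\sum_k\Big(\frac a{b_k}-1\Big).$$
The first two terms are convex because $x\mapsto2\psi'(x)-\sigma\psi''(x)$ is positive and decreasing. The third is convex because $y\psi(c+y)$ has second derivative $2\sum_{i\ge0}(i+c)/(i+c+y)^3$. The last is convex because each $b_k$ is affine and positive. ■

### A.2 Proof of Proposition 1

Suppose that a stable solution has $\sigma=\hat\sigma\ge1/2$. Swapping labels $k$ and $k+1$ affects $\mathcal F$ only through the term containing $N_k$ in (4), and increases it if $n_k<n_{k+1}$. Hence $n_1\ge\dots\ge n_K$. Define
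$$v_k=\frac{N_k}{b_{k+1}+N_k}.$$

**Lemma 2** *If $t=n_k\le1/2$, then*
$$v_k\le\frac{t(s+t^2)}{s(s+t)}.\tag{7}$$

*Proof.* Let $q'_j$ be $q_j=q_{z_j}$ conditioned on $z_j\ne k$. Let $\mathbf n'$ be the resulting weights, and $\mathbf n''$ the weights after label $k$ is moved last. Then $n_k'=0$, while the other weights increase by a total of $t$.

The fixed point equation for $\mathbf z$ says that $\log q_{jl}-c_{jl}-\beta\sum_{i\sim j}q_{il}-\partial L/\partial n_l$ does not depend on $l$. Substituting this in (2), we find that the deletion changes $\mathcal F$ by
$$-\sum_j\mathrm{KL}(q_j'\|q_j)+\beta\sum_{i\sim j}\langle q_i'-q_i,q_j'-q_j\rangle+\big\{L(\mathbf n'')-L(\mathbf n)-\nabla L(\mathbf n)\cdot(\mathbf n'-\mathbf n)\big\}.\tag{8}$$
The first term equals $\sum_j\log(1-q_{jk})\ge\log(1-t)$. The second is nonnegative, because all the vectors $q_j'-q_j$ have the same sign pattern. We split the term in braces according to (4). The last term of (4) contributes nothing, since the total weight is preserved.

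The first sum in (4) is symmetric and convex in the weights. Keeping only coordinate $k$, its contribution is at least
$$\log\frac{\Gamma(s)}{\Gamma(s+t)}+t\psi(s+t)=\int_0^tr\psi'(s+r)\,\mathrm dr\ge\int_0^t\Big(\frac r{s+r}+\frac{rs}{(s+r)^2}\Big)\mathrm dr=\frac{t^2}{s+t},$$
where we used $s\le1/2$.

The function $\Lambda(\mathbf n)=-\sum_l\log(1+N_l/b_l)$ is convex, so it contributes at least $\Lambda(\mathbf n'')-\Lambda(\mathbf n')$. We have $N_l''=N_l'$ for $l<k$ and $N_l''=N_{l+1}'$ for $l\ge k$. For $l>k$, we also have $n_l'\ge n_l$ and $N_l'\le N_l+t\le N_l+\sigma$. Therefore
$$\Lambda(\mathbf n'')-\Lambda(\mathbf n')=\sum_{l>k}\log\Big(1+\frac{n_l'}{b_{l-1}+N_l'}\Big)\ge\sum_{l>k}\log\Big(1+\frac{n_l}{b_l+N_l}\Big)=:-\log(1-d_k).$$
By stability, (8) is nonpositive. Thus $1-d_k\ge(1-t)\{1+t^2/(s+t)\}$, that is,
$$d_k\le\frac{t(s+t^2)}{s+t}\le n_k.\tag{9}$$
As the weights are sorted, we also have $d_l\le n_l$ for all $l>k$. The definition of $d_l$ gives
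$$d_{l-1}(b_l+N_{l-1})=n_l-\sigma d_l+d_l(b_{l+1}+N_l),\qquad d_K=0 .$$
Summing over $l>k$ yields $d_k(b_{k+1}+N_k)=\sum_{l>k}(n_l-\sigma d_l)\ge sN_k$. Hence $v_k\le d_k/s$, and (9) gives (7). ■

This bound does not give $v_k\le h(n_k)$ for every $k$, so we add a correction whose sum is nonpositive. Define
$$H(v,t)=\tfrac13\{v^3-t(1-3v^2+2v^3)\}.$$
The function $Q(b,N)=N^3/(b+N)^2$ is convex, being a perspective of the cube. With $v=N/(b+N)$, its partial derivatives in $b$ and $N$ are $-2v^3$ and $3v^2-2v^3$. Consequently
$$Q(b_k,N_{k-1})-Q(b_{k+1},N_k)\ge2\sigma v_k^3+n_k(3v_k^2-2v_k^3).$$
Sum over $k>r$, and use $2\sigma\ge1$ and $Q(b_{r+1},N_r)\le N_r=\sum_{k>r}n_k$. This gives the Hardy-type inequality
$$\sum_{k>r}H(v_k,n_k)\le0\qquad\text{for every }r.\tag{10}$$

Put $\varepsilon=1-2s\ge0$ and
$$\omega(t)=\begin{cases}t/20+\varepsilon t/(2s),&0\le t\le1/2,\\ t/20,&1/2<t\le2,\\ h(t)-1,&t>2.\end{cases}$$

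**Lemma 3** *Let $0\le t\le2$ and $0\le v\le1$. If $t\le1/2$, assume also that $v$ satisfies the bound (7). Then $h(t)-v+H(v,t)\ge\omega(t)$.*

*Proof.* First let $t>1/2$. We have $h\ge h_{1/2}$, and $h_{1/2}(t)-v+H(v,t)-t/20$ is concave in $t$. Its values at $t=1/2$ and $t=2$ are
$$\log2-\tfrac23-\tfrac1{40}+\tfrac12(1-v)^2>0\qquad\text{and}\qquad\tfrac23-\tfrac1{10}-v(1-v)^2>0 ,$$
which settles this case.

Now let $t\le1/2$. The recurrence for ψ, its concavity, and $\psi(2)-\psi(3/2)=2\log2-1>\frac13+\frac1{20}$ give
$$h(t)\ge\frac\sigma s\,\frac t{s+t}+\frac12\Big\{\psi\Big(\frac32+t\Big)-\psi\Big(\frac32\Big)\Big\}\ge\frac\sigma s\,\frac t{s+t}+\frac t3+\frac t{20}.$$
Let $x=\min(t/s,1)$. We have $\sigma/s=1+\varepsilon/s$, and $t/(s+t)$ is at least both $t$ and $x/(1+x)\ge x/2$. Hence
$$\frac\sigma s\,\frac t{s+t}\ge\frac x{1+x}+\frac{\varepsilon t}{2s}+\frac{\varepsilon x}2 .$$
Also $t\ge(1-\varepsilon)x/2$ and $0\le v^2-\frac23v^3\le\frac13$. Combining these bounds,
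$$h(t)-v+H(v,t)-\omega(t)\ge g(v,x):=\frac x{1+x}-v+\frac x2v^2+\frac{1-x}3v^3 .$$

We have $g(v,1)=(1-v)^2/2\ge0$. If $x<1$, then (7) implies $v\le\lambda x$, where $\lambda=(1+x^2/2)/(1+x)\le1$. The function $g$ is nonincreasing in $v\in[0,1]$, and $\lambda\ge1/(1+x)$. Therefore
$$g(v,x)\ge g(\lambda x,x)=\frac{x^3}2\Big\{\lambda^2\Big(1+\frac23(1-x)\lambda\Big)-\frac1{1+x}\Big\}\ge\frac{x^3\,p(x)}{6(1+x)^3},$$
where
$$p(x)=(1+x^2/2)^2(5+x)-3(1+x)^2=2-5x+2x^2+x^3+\tfrac54x^4+\tfrac14x^5 .$$
This polynomial is convex on $[0,1]$, with $p(0.6)=0.11744$ and $p'(0.6)=-0.278$. Its tangent at $0.6$ is positive on $[0,1]$, and so is $p$. ■

We can now conclude. Apply Lemma 3 and (10) to the labels $k\ge2$ of weight at most 2, which form a final segment. Use $v_k\le1$ for the others. Since $u_2\le1$ and $u_{k+1}\le v_k$, Lemma 1 gives
$$\sum_{k\ge2}\omega(n_k)\le\sum_{k\ge2}\{h(n_k)-v_k\}\le2+h(n)-h(n_1).\tag{11}$$
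For $t>2$, we have $\omega(t)\ge\sigma\{\psi(t+\frac12)-\psi(\frac32)\}\ge\sigma(\log t-0.04)$. It follows that $\omega(t)\ge\sigma\min(t/20,4)$ for all $t\ge0$. Let $m=n-n_1\ge250$, and note that $2\le4\sigma$.

*Case $n_1\le1/2$.* The left side of (11) is $m/20+\varepsilon m/(2s)$, while
$$h(n)\le\sigma/s+\psi(n)-\psi(1)\le2+\varepsilon/s+\log(m+1).$$
Thus $m/20\le4+\log(m+1)$, which is false for $m\ge250$.

*Case $n_1>1/2$ and $n_2\le80$.* The left side is at least $\sigma m/20$, while
$$h(n)-h(n_1)\le\sigma\{\psi(m+\tfrac12)-\psi(\tfrac12)\}\le\sigma\{2+\log(m+1)\}.$$
Thus $m/20\le6+\log(m+1)$, which is also false.

*Case $n_2>80$.* Put $x=m/n_2\ge1$. For $t\le n_2$ we have $\omega(t)\ge4\sigma t/n_2$, so the left side is at least $\sigma\{\log n_2-0.04+4(x-1)\}$. Also $h(n)-h(n_1)\le\sigma\{\log(1+x)+1/80\}$. Thus
$$\log m\le4.06+\log x+\log(1+x)-4(x-1)\le4.06+\log2<\log250 .$$
Each case gives a contradiction. ■

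### A.3 Proof of Proposition 2

For $0<r<1$, define the decreasing function
$$J(r)=\int_0^1\frac{1-x}{rx+1-x}\,\mathrm dx=\frac{1-r+r\log r}{(1-r)^2}.$$
Put $J_0=0$ and $J_i=J(\sigma/i)$. If a sequence $\rho_1\ge\rho_2\ge\cdots$ tends to zero and $M(x)=\sum_i(\rho_i-x)_+$, then
$$\int_0^\infty\frac{M(x)}{\sigma x+M(x)}\,\mathrm dx\le\sum_i\rho_i(J_i-J_{i-1}).\tag{12}$$
To see this, fix $x$ and let $f(y)=y/(\sigma x+y)$ and $w_i=(\rho_i-x)_+$. Since $w_1+\dots+w_{i-1}\ge(i-1)w_i$, concavity of $f$ gives $f(\sum_iw_i)\le\sum_i\{f(iw_i)-f((i-1)w_i)\}$. Integrating in $x$ gives (12).

Take $\rho_i=\#\{k\ge2:n_k\ge i\}$. Then $N_k=M(k-1)$ and $b_k\ge(k-1)\sigma$. The integrand in (12) is nonincreasing, so
$$\sum_{k\ge2}u_k\le\sum_{k=2}^{K_n}J(\sigma/n_k).$$

The equation defining $\sigma^\star$ is equivalent to $J(\sigma)=\sigma/(1-\sigma)=h_\sigma(1)$, which has a unique root by monotonicity. Furthermore, $J(\sigma^\star/2)<0.76<0.89<h_{\sigma^\star}(2)$ and $h_{\sigma^\star}(3)>1$. Hence
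$$J(\sigma^\star/i)\le h_{\sigma^\star}(i)\quad\text{for all integers }i\ge1,\text{ strictly for }i\ge2.\tag{13}$$

Suppose $\sigma=\hat\sigma\ge\sigma^\star$. The first term of $h_\sigma(i)=\sum_{l=1}^i\sigma/(l-\sigma)$ shows that $h_\sigma(i)-h_{\sigma^\star}(i)\ge2(\sigma-\sigma^\star)$. By (13) and Lemma 1,
$$2(K_n-1)(\sigma-\sigma^\star)\le1+\psi(n)-\psi(n_1)\le2+\log(n/n_1)\le2+\log K_n .\qquad■$$

### A.4 Proof of Proposition 3

Let $K_{n,i}$ be the number of clusters of size at least $i$, and let $P_{n,i}=K_{n,i}/K_n$.

**Lemma 4** *In probability, $\log K_n/\log n\to\sigma_0$ and $\sum_i|P_{n,i}-P_i|/i\to0$.*

*Proof.* We use two known results. First, the ranked PY weights satisfy $\pi_k\sim Zk^{-1/\sigma_0}$ almost surely, with $0<Z<\infty$ [12, Chapter 3]. Second, in $m$ independent draws from probabilities asymptotic to $Z'k^{-1/\sigma_0}$, the number of values seen at least $i$ times is almost surely asymptotic to $\Gamma(1-\sigma_0)(Z'm)^{\sigma_0}P_i$ [4, 7].

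Condition on the weights and rank them. Then $\sum_k\min(1,y\pi_k)\le Cy^{\sigma_0}$ for all $y>0$. Let $\kappa=e^{\beta D}$. Given all the other labels, the probability that $z_j=k$ lies between $\pi_k/\kappa$ and $\kappa\pi_k$. By Markov's inequality,
$$\mathbb E K_{n,i}\le C(\kappa n/i)^{\sigma_0}.\tag{14}$$

Fix $r$ so large that $\eta=\sum_{k>r}\pi_k$ satisfies $D\kappa\eta\le1/2$. Call a site *rare* if its label exceeds $r$. Let $I$ be the set of rare sites with no rare neighbor. Given the set of rare sites and the labels outside $I$, the labels in $I$ are independent with probabilities $\pi_k/\eta$, $k>r$, because no edge meeting $I$ can join equal labels.

The size $|I|$ is stochastically at most binomial with parameters $(n,\kappa\eta)$. Conversely, one can choose at least $n/(D^2+1)$ sites with disjoint closed neighborhoods. Given the labels outside its closed neighborhood, each belongs to $I$ with probability at least $\eta/(2\kappa)$. So, with probability tending to one, $|I|/(\eta n)$ lies between two positive constants that do not depend on $r$.

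The number of labels seen at least $i$ times in $I$ is
$$(1+o_P(1))\,\Gamma(1-\sigma_0)(Z|I|/\eta)^{\sigma_0}P_i .$$
It differs from $K_{n,i}$ by at most $r$ plus the number of labels carried by rare sites outside $I$. That number has expectation at most
$$\sum_k\min(1,nD\kappa^2\eta\pi_k)\le C(D\kappa^2\eta n)^{\sigma_0}.$$
Let $n\to\infty$ and then $r\to\infty$. We obtain that $K_n$ has exact order $n^{\sigma_0}$ in probability, and that $P_{n,i}\to P_i$ for each $i$. The tail of the series is controlled by (14) and $P_i=O(i^{-\sigma_0})$. ■

By passing to almost surely convergent subsequences, we may treat the limits in Lemma 4 and the optimization error as deterministic.

**Properties of $\sigma_\infty$.** We have $\sum_i\sigma_0P_i/i=\sum_i(P_i-P_{i+1})=1$, so $S(\sigma_0)<0$. Applying (12) with $\rho_i=P_i$, and then (13), gives
$$S(\sigma^\star)\le\sum_i(P_i-P_{i+1})\{J(\sigma^\star/i)-h_{\sigma^\star}(i)\}<0 .$$
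Thus $\sigma_\infty<\min(\sigma_0,\sigma^\star)$. As $\sigma_0\to1$, each $P_i$ with $i\ge2$ decreases to zero. Then $S(\sigma)\to J(\sigma)-\sigma/(1-\sigma)$ by dominated convergence, and so $\sigma_\infty\to\sigma^\star$.

**Near-maximizers of $L$.** By the swap argument, decreasing order maximizes $L$ for every $(a,\sigma)$. We use this order from now on. Put $\ell_n=K_n^{-1}\{L+\log(n!/\prod_kn_k!)\}$. By (4),
$$\ell_n(a,\sigma)=\sum_iP_{n,i}\log\Big(1-\frac\sigma i\Big)-\frac1{K_n}\sum_k\log\Big(1+\frac{N_k}{b_k}\Big)-\frac1{K_n}\sum_{i\le n}\log\Big(1+\frac{a-\sigma}i\Big).\tag{15}$$
Let $(a_n,\sigma_n)$ satisfy $\ell_n(a_n,\sigma_n)\ge\sup\ell_n-o(1)$. We claim that
$$a_n=o(K_n)\qquad\text{and}\qquad\sigma_n\to\sigma_\infty.\tag{16}$$

At $a=\sigma=1/2$, we have $1+N_k/b_k\le3n_kK_n/k$ for $k\le K_n$. Also $K_n^{-1}\sum_{k\le K_n}\log n_k\le\sum_iP_{n,i}/i=O(1)$. Hence $\sup\ell_n$ is bounded below.

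The first two terms of (15), taken with their signs, are nonpositive. The third is therefore bounded below at $(a_n,\sigma_n)$. Since $n/K_n\to\infty$, this forces $a_n=o(K_n)$.

The first term is at most $\log s$ and the third at most $K_n^{-1}\log(n/s)$, so their sum is at most $K_n^{-1}\log n$. The second term is thus bounded below as well. Since $N_k\ge K_n/2$ and $b_k\le a_n+\sigma_nK_n$ for $k\le K_n/2$, it follows that $\liminf\sigma_n>0$.

Now $N_k=K_nR_n(k/K_n)$, where $R_n(x)=\sum_i(P_{n,i}-x)_+$. On any interval $[\delta,1]$ with $\delta>0$, eventually only a bounded number of terms are nonzero, so $R_n\to R$ uniformly there. The summands of the first sum in (5) lie in $[0,1]$. Divided by $K_n$, this sum therefore converges to the integral in $S$. The second sum divided by $K_n$ is $\sum_i\sigma P_{n,i}/(i-\sigma)$, and the last term is $O(\log n)$. Hence
$$\sigma\,\partial_\sigma\ell_n(a_n,\sigma)\to S(\sigma)\quad\text{uniformly on compact subsets of }(0,1).$$
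For $\sigma\ge2/3$ we have $h(1)\ge2$, and (5) gives $\sigma\partial_\sigma L\le-(K_n-1)+1+\log K_n<0$ for large $n$. If $\sigma_n$ stayed away from $\sigma_\infty$ along a subsequence, integration would bound $\ell_n(a_n,\sigma_\infty)-\ell_n(a_n,\sigma_n)$ below by a positive constant. This proves (16), and with it the convergence of $\hat\sigma$ in scheme S1.

**The concentration.** From (4),
$$\partial_aL=\sum_{k\le K_n}\frac1{b_k}-\sum_{k\le K_n}\frac1{b_k+N_k}-\psi(a+s+n)+\psi(a+s).$$
Let σ be near $\sigma_\infty$. The second sum is $O(1)$ because $b_k+N_k\ge\sigma(K_n-1)$. For $a\le1$, we get $\partial_aL\ge\sigma^{-1}\log K_n-\log n-O(1)$, which is eventually positive since $\sigma_\infty<\sigma_0$. Uniformly in $1\le a\le K_n$,
$$\partial_aL=\sigma^{-1}\log(K_n/a)-\log(n/a)+O(1).$$
Together with (16), this shows that for large $n$ a maximizer exists, has $1<\hat a<K_n$, and satisfies
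$$(1-\hat\sigma)\log\hat a=\log K_n-\hat\sigma\log n+O(1).$$
The stated limit for $\hat\alpha=\hat a-\hat\sigma$ follows.

**Schemes S2 and S3.** The terms of $\mathcal F$ outside (3) are unaffected by relabelling and by $(a,\sigma)$, so (3) is maximized up to $o(K_n)$. By convexity of $A$, it is at most $L(\hat a,\hat\sigma)$.

Conversely, take a maximizer $(a_n,\sigma_n)$ of $L$. Use the uniform distribution on an interval (S2) or a square (S3) of side $n^{-2}$ centered at it. The second derivatives of $A$ are $O(K^3)=O(n^3)$ there, so the term in braces in (3) is $O(1/n)$. The penalty is $O(\log n+a_n)=o(K_n)$. The supremum of (3) is therefore at least $\sup L-o(K_n)$.

It follows that $L(\hat a,\hat\sigma)\ge\sup L-o(K_n)$, and (16) gives $\hat\sigma\to\sigma_\infty$. ■
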